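# Minimax Regret of Risk-Aware Reinforcement Learning with Coherent Risk Measures and Kernel Function Approximation, With and Without a Simulator

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning (RL) with a nested coherent risk measure, under the kernel Bellman closure assumption of Lam et al. (2023). We prove a regret bound for $T$ episodes and $N$ calls to a weak simulator, together with a lower bound. For Matérn and squared exponential kernels and a fixed horizon, the two match up to logarithmic factors. This holds for every law-invariant coherent risk measure when $N\ge T$, and for every spectral risk measure at all budgets, including $N=0$. For CVaR with the squared exponential kernel, $\tilde O(\sqrt T)$ regret needs no simulator, and $T^2$ calls give polylogarithmic regret. We also characterize the coherent risk measures that allow sub-linear regret for all continuous kernels, and show that none of them needs a simulator to achieve it.

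## 1 Introduction

An RL agent that must avoid rare bad outcomes can replace each expectation in the Bellman equation by a coherent risk measure, such as conditional value-at-risk (CVaR) or entropic value-at-risk (EVaR). Lam et al. (2023) formulated regret minimization for this objective when Bellman updates lie in a reproducing kernel Hilbert space (RKHS). Their algorithm RA-UCB draws $m$ next states from a *weak simulator* for each regression target. Their Theorem 1 states that its regret over $T$ episodes of length $H$ is at most
$$5B_TH\sqrt{T\Gamma_T}+2TH\,\Xi(m).$$
Here $\Gamma_T$ is the maximum information gain, $B_T\gtrsim H\sqrt{\Gamma_T}$ includes a covering number, and $\Xi(m)$ is the error of an $m$-sample risk estimate.

*What regret is attainable in this model, and what is the simulator worth?* The bound above leaves this open for *three reasons*. First, it needs the simulator, and Lam et al. ask whether this can be relaxed. Second, it never falls below $\Gamma_T\sqrt T$, which gives nothing for Matérn kernels of smoothness $\nu\le d/2$ in dimension $d$. Third, it does not hold as stated: an exponential dependence on $H$ is unavoidable for CVaR even with unlimited simulation (Remark 1).

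A sharp answer faces *two challenges*. One transition gives no unbiased estimate of a risk, and a state may never recur. In addition, the value functions depend on the data, and covering them loses a power of $T$. We meet the first challenge by applying the closure assumption to indicator functions. We meet the second by making the value estimates monotone in time. Our contributions are as follows:

- We identify two quantities that govern the regret: the cost of estimating a risk, and the weight that nesting can give to a rare event (Section 2).
- We give an algorithm for an arbitrary simulator budget, with a regret bound that contains no covering number of value functions (Section 4 and Theorem 1).
- We prove a matching lower bound (Theorem 2). For CVaR it is tight jointly in $T$, $N$ and the risk level, up to factors polynomial in $H$ and $\log T$ (Corollary 1).
- We characterize learnability and show that it does not depend on the simulator (Theorem 3).

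For CVaR at a fixed level and horizon, the rates compare as follows, up to logarithmic factors.

| Kernel | Stated by Lam et al., at best | Minimax, $N=0$ | Minimax, $N=\infty$ |
|---|---|---|---|
| Squared exponential | $\sqrt T$ | $\sqrt T$ | $1$ |
| Matérn | $T^{\frac12+\frac d{2\nu+d}}$ | $T^{\frac{\nu+d}{2\nu+d}}$ | $T^{\max\{0,1-\nu/d\}}$ |

### 1.1 Related work

Tabular regret bounds without a simulator are known for iterated CVaR (Du et al., 2023), optimized certainty equivalents (Xu et al., 2023) and Lipschitz risk measures (Liang & Luo, 2024). Du et al. showed that rarely reached states force an exponential dependence on $H$, and our lower bound builds on their chain.

Apart from Lam et al., the closest works are the following. Chen et al. (2024) obtain regret of order $\sqrt{\alpha^{-(H+1)}T}$ for iterated CVaR at level $\alpha$, with a lower bound of order $\sqrt{\alpha^{-(H-1)}T}$. They assume known rewards and a known class of transition models. Ruszczyński & Zhang (2026) obtain order $b^{H-1}\sqrt T$ for linear features and mini-batch risk measures, using $b$ next states per step. Ghosh et al. (2025) treat divergence-based robust RL through a fitted dual problem and a robust Bellman–eluder dimension. We assume only closure of the risk-aware Bellman operator, and we allow non-Lipschitz risk measures.

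Risk-neutral kernel RL was analyzed through covering numbers by Yang et al. (2020) and through local polynomials by Maran et al. (2024). Hu & Simchi-Levi (2026) determine its minimax rate for Sobolev transition densities on a product of cubes. Their class has bounded densities and a prescribed geometry, so its exponent is smaller than that of our class at $N=0$. The last two Matérn exponents in the table are those of noisy and noise-free kernel bandits (Scarlett et al., 2017; Iwazaki & Takeno, 2025).

We borrow several tools. The use of super-additivity is from Lam et al., the $(1+1/H)$ recursion from Azar et al. (2017), and monotone optimistic values appear in He et al. (2023). We also use barycentric spanners (Awerbuch & Kleinberg, 2008), eluder counting (Russo & Van Roy, 2013) and pairwise tests (Birgé, 1983). Revealing a Poisson process under a rising graph is the device behind soft local times (Popov & Teixeira, 2015).

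## 2 Coherent risk measures

Let $\rho$ be a monotone, super-additive, positively homogeneous and translation invariant functional of bounded rewards on an atomless standard probability space. As in Lam et al., $\rho(Z)$ depends only on the law of $Z$. Its loss version $\bar\rho(Y)=-\rho(-Y)$ is sub-additive, and $\rho(Z)-\rho(Z')\le\bar\rho(Z-Z')$.

By Kusuoka's theorem (Kusuoka, 2001; Jouini et al., 2006), there is a set $\mathcal K$ of probability measures on $(0,1]$ such that
$$\bar\rho(Y)=\sup_{\mu\in\mathcal K}\int C_\beta(Y)\,\mu(d\beta),\qquad C_\beta(Y)=\min_{s\in\mathbb R}\{s+\mathbb E(Y-s)_+/\beta\}.\tag{1}$$
For $0\le Y\le1$, this reads $\bar\rho(Y)=\sup_\mu\int_0^1g_\mu(\mathbb P(Y>v))\,dv$, where $g_\mu(p)=\int\min\{1,p/\beta\}\,\mu(d\beta)$ is concave.

**The risk of an event.** Let $\varphi=\sup_\mu g_\mu$ on $[0,\infty)$. Then $\bar\rho(\mathbf 1_A)=\varphi(\mathbb P(A))$ and $\mu((0,p])\le\varphi(p)$. The function $\varphi$ is *quasi-concave*: it is nondecreasing and $\varphi(p)/p$ is nonincreasing. Every quasi-concave $f$ is sub-additive and satisfies $f(cp)\le\max\{1,c\}f(p)$. We call $\rho$ *regular* if $\varphi(0+)=0$, in which case $\varphi$ is continuous. CVaR and EVaR are regular.

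**Nesting.** Set $\Phi_0(p)=\min\{p,1\}$ and
$$\Phi_{j+1}(p)=\sup\{\bar\rho(\Phi_j(W)):0\le W\le1,\ \mathbb EW\le p\}.\tag{2}$$
Scaling $W$ shows inductively that $\Phi_j$ is quasi-concave. Taking $W$ constant gives $\Phi_j\le\Phi_{j+1}$, and (1) gives $\Phi_1=\varphi$.

**Estimation.** For regular $\rho$ and $\epsilon\in(0,1]$, let
$$n_\epsilon=\epsilon^{-2}\sup\{\varphi(p)^2/p:\ p\le 1,\ \varphi(p)\ge\epsilon\}.$$
Then $\epsilon^2n_\epsilon$ is finite, at least $1$ and nonincreasing in $\epsilon$. Moreover,
$$\varphi(p)\le\epsilon\max\{1,\sqrt{n_\epsilon p}\}\quad\text{for all }p\ge0.\tag{3}$$

We call $\rho$ *level-Lipschitz*, with constant $L\ge1$, if all $[0,1]$-valued $Y,Y'$ satisfy
$$|\bar\rho(Y)-\bar\rho(Y')|\le L\int_0^1|\varphi(\mathbb P(Y>v))-\varphi(\mathbb P(Y'>v))|\,dv.\tag{4}$$
Spectral measures, for which $\mathcal K$ is a singleton, are regular and satisfy (4) with $L=1$. They include CVaR and the proportional hazard and Wang measures. Condition (4) also holds if $\varphi(p)\le Lp\varphi'(p)$ almost everywhere on $(0,1)$, since then $g_\mu'(p)\le g_\mu(p)/p\le L\varphi'(p)$. This covers mean–semideviation of order $q$ and weight $c<1$, where $\varphi(p)=p+c(1-p)p^{1/q}$ and $L=\max\{q,1/(1-c)\}$.

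## 3 Problem setting

### 3.1 Risk-aware episodic MDP

The Markov decision process (MDP) has state space $\mathcal S$, a finite action set $\mathcal A$ and horizon $H\ge2$. Its transitions $\mathbb P_h$ and deterministic rewards $r_h\in[0,1]$ are unknown. We identify $\mathcal Z=\mathcal S\times\mathcal A$ with a compact subset of $\mathbb R^d$, and all functions are Borel. For $x'\sim\mathbb P_h(\cdot|z)$, write
$$\mathbb D_hV(z)=\rho(V(x')),\qquad\bar{\mathbb D}_hY(z)=\bar\rho(Y(x')).$$

### 3.2 Bellman equation and regret

A Markov policy $\pi$ has values $Q_h^\pi=r_h+\mathbb D_hV_{h+1}^\pi$ and $V_h^\pi(x)=\sum_a\pi_h(a|x)Q_h^\pi(x,a)$, with $V^\pi_{H+1}=0$. Maximizing over actions instead gives $Q_h^\star$ and $V_h^\star$.

In episode $t$, the agent follows a policy $\pi^t$ and visits $z_h^t=(x_h^t,a_h^t)$. The environment may choose $x_1^t$ using the past trajectories. For $T\ge2$, the regret is
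$$\mathfrak R_T=\sum_{t=1}^T\big[V_1^\star(x_1^t)-V_1^{\pi^t}(x_1^t)\big].$$

### 3.3 Weak simulator budget

A simulator call at any $(h,z)$ privately returns an independent draw from $\mathbb P_h(\cdot|z)$, and no reward. The agent may make at most $N\in[0,\infty]$ calls in total. For comparison, the pseudocode of RA-UCB makes order $mHT^2$ calls.

### 3.4 Approximating non-linear functions

Let $k$ be a continuous kernel on $\mathcal Z$, let $\mathcal B(r)$ be the ball of radius $r$ in its RKHS, and fix $R>0$. We use the scales $\mathcal E=\{2^{-j}:0\le j\le\lceil\log_2T\rceil\}$.

For each $\epsilon\in\mathcal E$, choose a partition of $\mathcal Z$ into at most $M_\epsilon$ *cells*, with $M_\epsilon$ nonincreasing in $\epsilon$. On each cell, choose a linear space $\mathcal L$ of bounded functions that contains the constants and has dimension at most $D$. We require each $f\in\mathcal B(2R)$ to be uniformly within $\epsilon/2$ of some element of $\mathcal L$ on that cell.

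This places no condition on the kernel, since small cells always allow $D=1$. Appendix A.7 verifies the following choices on $[0,1]^d$:

- For the Matérn kernel, $D=O(1)$ and $M_\epsilon=O(\epsilon^{-\sigma})$, where $\sigma=d/\nu$.
- For the squared exponential (SE) kernel, $D=O(\log^dT)$ and $M_\epsilon=1$. Here we set $\sigma=0$.

Each cell has $\dim\mathcal L$ *anchors* $z_{(i)}$ and functions $|c_i|\le2$ such that
$$f(z)=\sum_ic_i(z)f(z_{(i)})\quad\text{for all }f\in\mathcal L.\tag{5}$$
To find them, choose points at which the absolute determinant of a basis is at least half its supremum, and apply Cramer's rule.

## 4 Risk-aware RL algorithm for any simulator budget

Our algorithm, *Risk-Aware Monotone Value Iteration* (RA-MVI), combines three upper bounds. Fix $\delta\in(0,1)$ and a large universal constant $C_0$, and set
$$\iota=\lceil C_0\log(2DHT\max_\epsilon M_\epsilon/\delta)\rceil,\qquad\Lambda=D\iota.$$

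---

**RA-MVI**

1. Set $Q_h^0=H-h+1$ and draw the simulator batch.
2. **for** episode $t=1,\dots,T$ **do**
3. &emsp;**for** step $h=H,\dots,1$ **do**
4. &emsp;&emsp;If $h=H$, set $U_h^t=0$. Otherwise let $U_h^t$ be the minimum of $H$ and all available bounds (7) and (8).
5. &emsp;&emsp;Set $Q_h^t=\min\{Q_h^{t-1},(\bar r_h^t+U_h^t)_+\}$ and $V_h^t(x)=\max_aQ_h^t(x,a)$.
6. &emsp;Run a deterministic policy $\pi^t$ that is greedy for $Q^t$.

---

Let $Y_{h,\epsilon}^t$ be $1-V_{h+1}^t/H$ rounded down to a multiple of $\epsilon$. It is nondecreasing in $t$, and
$$\mathbb D_hV_{h+1}^t\le H(1-\bar{\mathbb D}_hY_{h,\epsilon}^t)\le\mathbb D_hV_{h+1}^t+H\epsilon.\tag{6}$$

**Reward bound.** In the scale-$\epsilon$ cell of $z$, consider the $f\in\mathcal L$ with $\|f\|_\infty\le2$ that are within $\epsilon/2$ of $r_h/H$ at all earlier step-$h$ visits. Maximize $H(f(z)+\epsilon/2)$ over them. Let $\bar r_h^t(z)$ be the minimum of the result over scales.

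**Simulator bound.** Let $\epsilon_N$ be the smallest scale with $M_\epsilon n_\epsilon\le N$. Let $\eta=K_0\epsilon_N$, where $K_0$ is the least power of two with $K_0^2\ge2H\Lambda$. If $\epsilon_N$ does not exist or $\eta>1$, the simulator is not used.

Otherwise, for each $h<H$ and each scale-$\eta$ anchor, draw a Poisson number of next states $x$, with mean $\iota n_\eta$. Give each an independent uniform mark $v\in(0,1)$. If the Poisson numbers total more than $N$, make no calls and play arbitrarily. In episode $t$, *read only the pairs with $v\le Y_{h,\eta}^t(x)$*. At anchor $z_{(i)}$, for $s\in\{0,\eta,\dots,1\}$, compute
$$\hat G(s)=\frac{\#\{(x,v):s<v\le Y_{h,\eta}^t(x)\}}{\iota n_\eta},\quad\hat C_\beta=\min_s\Big\{s+\frac{\hat G(s)}\beta\Big\},\quad\hat\rho_i=\sup_{\mu\in\mathcal K}\int\hat C_\beta\,d\mu.$$
The bound is
$$U_h^{\mathrm{sim},t}(z)=H\Big(1-\sum_ic_i(z)\hat\rho_i+10\Lambda\eta\Big).\tag{7}$$

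**Trajectory bounds.** These are used when $\rho$ is level-Lipschitz. There is one for each scale $\epsilon$ and each $s\le t$. It estimates $\mathbb D_hV_{h+1}^s$ from episodes $s,\dots,t-1$ only.

In each cell, take a minimal $\epsilon/2$-net of $\{f\in\mathcal L:\|f\|_\infty\le2\}$, and let $\mathcal N$ consist of its members with values in $[-\epsilon,1+\epsilon]$. For $f\in\mathcal N$, define the nonempty compact interval
$$I_f(z)=\{p\in[0,1]:|\varphi(p)-f(z)|\le\epsilon\}.$$
If $|f(z)-f'(z)|>2\epsilon$, then $I_f(z)$ and $I_{f'}(z)$ are disjoint. Let $a\in I_f(z)$ and $b\in I_{f'}(z)$ be their nearest endpoints, and set
$$\ell_{f,f'}(z,y)=\frac{b-a}{4(a+b)}\Big(y-\frac{a+b}2\Big).$$
Otherwise set $\ell_{f,f'}(z,y)=0$. Note that $\ell_{f,f'}=-\ell_{f',f}$.

For a level $v\in\{0,\epsilon,\dots,1-\epsilon\}$, let $S_v(f,f')$ be the sum of $\ell_{f,f'}(z_h^\tau,\mathbf 1\{Y_{h,\epsilon}^s(x_{h+1}^\tau)>v\})$ over visits to the cell with $s\le\tau<t$. Say that $f$ *survives* at level $v$ if $S_v(f,f')\le\Lambda$ for all $f'\in\mathcal N$. The bound is
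$$U_{h,\epsilon}^{s,t}(z)=H\big(1-\inf\bar\rho(Y')\big).\tag{8}$$
The infimum is over laws on $\{0,\epsilon,\dots,1\}$ such that, at every level $v$, $\mathbb P(Y'>v)\in I_f(z)$ for some survivor $f$. If there is no such law, the bound is omitted.

### 4.1 Main theoretical results

Our only structural assumption is that of Lam et al.

**Assumption 1.** For every $h$ and every $V:\mathcal S\to[0,H]$, we have $r_h+\mathbb D_hV\in\mathcal B(RH)$.

Define
$$\mathfrak B(T,N)=T\max_{\epsilon\in\mathcal E}\ \epsilon\left[\Phi_{H-1}\Big(\frac{M_\epsilon}T\Big)+\mathbf 1\{M_\epsilon n_\epsilon>N\}\,\Phi_{H-2}\Big(\frac{M_\epsilon n_\epsilon}T\Big)\right].$$

**Theorem 1.** *Let Assumption 1 hold and let $\rho$ be regular. Suppose that $\rho$ is level-Lipschitz with constant $L$, or that $N\ge T$, in which case set $L=1$. Then RA-MVI makes at most $N$ simulator calls and, with probability at least $1-\delta$,*
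$$\mathfrak R_T\le C\,LH^4D^5\iota^6\,\mathfrak B(T,N),$$
*where $C$ is a universal constant.*

The proof is in Appendix A.1. The first term of $\mathfrak B$ is the cost of discovering rewards, which the simulator cannot reduce. The second is the cost of estimating risks at accuracies that the budget cannot buy.

Both terms are necessary. Fix a Matérn or SE kernel on $[0,1]^d$. Let $\mathfrak R^\star(T,N)$ be the minimax expected regret over all MDPs with $\mathcal Z\subseteq[0,1]^d$ that satisfy Assumption 1 for the restricted kernel. The set $\mathcal Z$ is given to the agent. Write $\mathfrak B_\sigma$ for $\mathfrak B$ with $M_\epsilon=\epsilon^{-\sigma}$.

**Theorem 2.** *There is $R_0$, depending only on the kernel, such that for all $R\ge R_0$, $H\ge3$, $N\in[0,\infty]$ and regular $\rho$,*
$$\mathfrak R^\star(T,N)\ge\frac{\mathfrak B_\sigma(T,N)}{32\,(3+2\log_2T)^{H-2}}.$$
*For CVaR, the denominator can be replaced by $32$.*

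**Corollary 1.** *In the setting of Theorem 2, the following hold.*

*(a) For CVaR at level $\alpha\in(0,1]$, put $T_\alpha=\alpha^{H-1}T$. Up to factors polynomial in $H$ and $\log T$, and independent of $\alpha$ and $N$,*
$$\mathfrak R^\star(T,N)\approx T\min\Big\{1,\ T_\alpha^{-1/\max\{1,\sigma\}}+(T_\alpha+\alpha N)^{-1/(2+\sigma)}\Big\}.$$

*(b) Suppose $\varphi(p)\asymp p^{1/q}$ on $[0,1]$, and either $\rho$ is level-Lipschitz or $N\ge T$. For fixed $H$ and $\rho$,*
$$\mathfrak R^\star(T,N)=\tilde\Theta\Big(T^{1-1/\max\{q,\sigma\}}+T\,(T+N)^{-1/(\max\{2,q\}+\sigma)}\Big).$$

For example, CVaR with the SE kernel and $T_\alpha\ge1$ has minimax regret about $\sqrt{\alpha^{-(H-1)}T}$ without a simulator, and about $\alpha^{-(H-1)}$ with $T^2$ calls. The next result needs neither (4) nor a simulator.

**Theorem 3.** *If $\rho$ is regular, then for every continuous kernel and fixed $H,R$, some algorithm with $N=0$ has $\mathbb E\mathfrak R_T=o(T)$, uniformly over MDPs satisfying Assumption 1. If $\rho$ is not regular, every algorithm has $\mathbb E\mathfrak R_T\ge\varphi(0+)T/4$ on some MDP with two states and four actions, even with $N=\infty$.*

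**Remark 1.** Take two states, four actions, CVaR at level $1/2$ and $H=\lceil\log_2T\rceil+1$. Inequality (11) below, with all $p_h=1/2$, gives expected regret at least $T/4$ for any budget. On eight fixed points with the SE kernel, Assumption 1 holds with constant $R$, and the information gain and log-covering number are $O(\log T)$. Theorem 1 of Lam et al. would therefore give $\sqrt T\,\mathrm{polylog}(T)$ for large $m$, a contradiction. The gap is in their Eq. (27), which applies the $m$-sample accuracy $\Xi$ to a single observed transition.

## 5 Conclusion

We determined how regret depends on the simulator budget, and showed that learnability does not depend on it. Several questions remain. For measures that violate (4), we do not have the optimal rate when $N<T$. Our logarithmic factors hide the exact rate when regret is nearly linear, as for EVaR. The Matérn lower bound chooses the set $\mathcal Z$ and uses many actions, so a prescribed geometry may allow smaller regret. Finally, we have not optimized the powers of $H$ and $D$, and we make no claim of computational efficiency.

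## A Proofs

Taking $V=0$ and taking differences in Assumption 1 shows that
$$r_h/H,\qquad(\mathbb D_hV-\mathbb D_hV')/H,\qquad1-\bar{\mathbb D}_hY\qquad\text{all lie in }\mathcal B(2R)\tag{9}$$
whenever $0\le V,V'\le H$ and $0\le Y\le1$. We also use $|\mathcal E|\le\iota$, and $\epsilon\ge1/(2T)$ and $\log(e/\epsilon)\le\iota$ for $\epsilon\in\mathcal E$. We begin with a counting lemma.

**Lemma 1.** *Let $\theta\ge1/(2T)$, let $z_1,\dots,z_n$ lie in one cell, and let $f_i\in\mathcal L$ have $\|f_i\|_\infty\le4$. Suppose that for each $i$, $|f_i(z_i)|>\theta\sqrt\Lambda$, while $|f_i(z_j)|>\theta$ for at most $K$ indices $j<i$. Then $n\le(K+1)\Lambda$.*

*Proof.* Distribute the indices in order among $\lfloor K\rfloor+1$ lists, putting $i$ in a list that contains none of its exceptional indices. It thus suffices to treat $K=0$.

Suppose $n\ge\Lambda$. By (5), $f_i=w_i^\top c$ with $\|w_i\|^2\le16D$. Let $A_i=\frac{\theta^2}{16D}I+\sum_{j<i}c(z_j)c(z_j)^\top$. For $i\le\Lambda$ we have $w_i^\top A_iw_i\le\Lambda\theta^2$, so Cauchy–Schwarz gives $c(z_i)^\top A_i^{-1}c(z_i)>1$. Each step therefore doubles the determinant. Hadamard's inequality yields $2^{D\iota}\le(1+64D\Lambda/\theta^2)^D$. Hence $2^\iota\le1+256D^2T^2\iota$, which is false for large $C_0$. ∎

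### A.1 Proof of Theorem 1

Define
$$F_h^t=\mathbb D_hV_{h+1}^t-\mathbb D_hV_{h+1}^\star,\qquad e_h^t=\big(Q_h^t-r_h-\mathbb D_hV_{h+1}^t-F_h^t/H\big)_+,$$
where $V_{H+1}^t=0$. We call the run *optimistic* if $Q_h^t\ge Q_h^\star$ for all $h,t$. In that case $F_h^t$ and $e_h^t$ take values in $[0,H]$.

**Step 1: Decomposition of the regret.**

**Lemma 2.** *Fix $0<u_0<\dots<u_J$ with $u_J\ge H$, and let $K_{h,j}=\#\{t:e_h^t(z_h^t)>u_j\}$. Outside an event of probability $HJe^{-\iota}$, every optimistic run satisfies*
$$\mathfrak R_T\le3HTu_0+9T\sum_{h=1}^H\sum_{j<J}u_{j+1}\Phi_{h-1}\Big(\frac{K_{h,j}+\iota}T\Big).$$

**Step 2: Accuracy of the three bounds.**

Fix a cell at scale $\epsilon$. By (9), some $f^\circ\in\mathcal L$ is within $\epsilon/2$ of $r_h/H$. It is always feasible in the reward bound, so $\bar r_h^t\ge r_h$.

Suppose $\bar r_h^t-r_h>2H\sqrt\Lambda\,\epsilon$ at a visit. Then some feasible $f$ has $f-f^\circ>\sqrt\Lambda\,\epsilon$ there, and $|f-f^\circ|\le\epsilon$ at all earlier visits. By Lemma 1, this happens at most $\Lambda$ times per cell.

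**Lemma 3.** *If the simulator is used, then with probability at least $1-\delta/3$ the batch fits the budget and, for all $t$ and $h<H$,*
$$0\le U_h^{\mathrm{sim},t}-\mathbb D_hV_{h+1}^t\le21H\Lambda\eta\quad\text{on }\mathcal Z.$$

**Lemma 4.** *Under (4), the following holds with probability at least $1-\delta/3$ for all $h<H$, $s$, $\epsilon$ and cells. The difference $U_{h,\epsilon}^{s,t}-\mathbb D_hV_{h+1}^s$ is nonnegative for all $t\ge s$. Its value at $z_h^t$ exceeds $9HL\sqrt\Lambda\,\epsilon$ on at most $130\Lambda^2n_\epsilon$ visits to the cell with $t\ge s$.*

The last lemma shows that few starting episodes $s$ are needed in each cell.

**Lemma 5.** *Let $f_1\ge\dots\ge f_T$ map a scale-$\epsilon$ cell to $[0,1]$, each within $\epsilon/2$ of $\mathcal L$. Then $\{1,\dots,T\}$ splits into at most $H\Lambda$ intervals such that*
$$f_s\le(1+1/H)f_t+4H\Lambda\epsilon$$
*on the cell whenever $s$ is the first element of the interval containing $t$.*

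Work on the events of Lemmas 3 and 4. Every bound entering $U_h^t$ dominates $\mathbb D_hV_{h+1}^s$ for some $s\le t$. Induction on $t$, and backward on $h$, shows that the run is optimistic.

**Step 3: Counting large errors.**

Let $\kappa=62LH^2\Lambda^{3/2}$. We claim that for all $h$ and $\epsilon\in\mathcal E$,
$$\#\{t:e_h^t(z_h^t)>\kappa\epsilon\}\le\Lambda M_\epsilon+130H\Lambda^3M_\epsilon n_\epsilon\mathbf 1\{h<H,\ M_\epsilon n_\epsilon>N\}.\tag{10}$$
Discard the at most $\Lambda M_\epsilon$ visits with reward error above $2H\sqrt\Lambda\,\epsilon$. This settles $h=H$. For $h<H$ there are three cases.

- **$M_\epsilon n_\epsilon\le N$.** Then $\epsilon\ge\epsilon_N$, so $21H\Lambda\eta\le60(H\Lambda)^{3/2}\epsilon$. If $\eta\le1$, Lemma 3 gives the claim. If $\eta>1$, then $\kappa\epsilon>H\ge e_h^t$.
- **$M_\epsilon n_\epsilon>N\ge T$.** The right side of (10) exceeds $T$.
- **$M_\epsilon n_\epsilon>N$ and (4) holds.** In each cell, apply Lemma 5 to $F_h^t/H$, using (9). On an interval starting at $s$,
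$$\mathbb D_hV_{h+1}^s-\mathbb D_hV_{h+1}^t\le F_h^t/H+4H^2\Lambda\epsilon.$$
Hence $e_h^t\le(\bar r_h^t-r_h)+(U_{h,\epsilon}^{s,t}-\mathbb D_hV_{h+1}^s)+4H^2\Lambda\epsilon$. By Lemma 4, this exceeds $\kappa\epsilon$ on at most $130\Lambda^2n_\epsilon$ remaining visits per interval and cell.

Now apply Lemma 2 with thresholds $\{\kappa\epsilon:\epsilon\in\mathcal E\}$. Its failure probability is at most $\delta/3$. By (10), quasi-concavity and $\Phi_j\le\Phi_{j+1}$,
$$\mathfrak R_T\le3H\kappa+18H\iota\kappa\cdot130H\Lambda^3\,\mathfrak B(T,N).$$
The scale $\epsilon=1$ shows that $\mathfrak B\ge1$. Substituting $\kappa$ and $\Lambda$ proves the theorem. ∎

### A.2 Proof of Lemma 2

Fix $t$, let $\Delta_h=V_h^t-V_h^{\pi^t}$, and evaluate state–action functions at $(x,\pi_h^t(x))$. Since $V^\star\ge V^{\pi^t}$, super-additivity gives
$$F_h^t\le\mathbb D_hV_{h+1}^t-\mathbb D_hV_{h+1}^{\pi^t}\le\bar{\mathbb D}_h\Delta_{h+1}.$$
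Therefore $\Delta_h\le e_h^t+(1+1/H)\bar{\mathbb D}_h\Delta_{h+1}$. The operators $\bar{\mathbb D}_h$ are monotone and sublinear, so
$$\Delta_1\le3\sum_h\bar{\mathbb D}_1\cdots\bar{\mathbb D}_{h-1}e_h^t.$$
On an optimistic run, $\Delta_1(x_1^t)$ bounds the regret of episode $t$, and $e_h^t\le u_0+\sum_{j<J}u_{j+1}\mathbf 1\{e_h^t>u_j\}$.

Fix $h$ and $j$. Let $p_t$ be the probability that $e_h^t(z_h^t)>u_j$, given the past, $Q^t$ and $x_1^t$. Backward induction with (2) and the tower property gives
$$\big(\bar{\mathbb D}_1\cdots\bar{\mathbb D}_{h-1}\mathbf 1\{e_h^t>u_j\}\big)(x_1^t)\le\Phi_{h-1}(p_t).$$
A Bernoulli variable $I$ with mean $p$ satisfies $\mathbb Ee^{p/2-I}\le1$. Thus $\sum_tp_t\le2(K_{h,j}+\iota)$ with probability at least $1-e^{-\iota}$. With $q=(K_{h,j}+\iota)/T$, quasi-concavity yields
$$\sum_t\Phi_{h-1}(p_t)\le\Phi_{h-1}(q)\sum_t(1+p_t/q)\le3T\Phi_{h-1}(q).$$
Summing over $h$ and $j$ finishes the proof. ∎

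### A.3 Proof of Lemma 3

The batch size is Poisson with mean at most $H\Lambda M_\eta n_\eta\le H\Lambda N/K_0^2\le N/2$. Also $N\ge n_{\epsilon_N}\ge K_0^2\ge2\iota$. The batch therefore exceeds $N$ with probability at most $2^{-N}e^{N/2}\le e^{-\iota/3}$. We analyze the version of the algorithm that ignores the budget, which agrees with RA-MVI outside this event.

At an anchor $z$, the marked samples form a Poisson process with intensity $\iota n_\eta\,\mathbb P_h(\cdot|z)\otimes\mathrm{Leb}$. Given everything observed or read so far, the unread parts of these processes are independent Poisson processes with the original intensities on the unread regions. This follows by induction over the operations of the algorithm:

- A read exposes $\{(x,v):Y_{h,\eta}^{t-1}(x)<v\le Y_{h,\eta}^t(x)\}$, with $Y_{h,\eta}^0=0$. This region is determined by the past, and restrictions of a Poisson process to disjoint sets are independent.
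- An episode is conditionally independent of the unread points.

Write $Y=Y_{h,\eta}^t$ and $G(s)=\int(Y-s)_+\,d\mathbb P_h(\cdot|z)$. As $t$ grows, $\iota n_\eta\hat G(s)$ has conditionally Poisson increments, whose conditional means sum to $\iota n_\eta G(s)$. For $\theta\in(0,1]$ we have $e^{\pm\theta}-1\mp\theta\le\theta^2$. Hence
$$\exp\big(\iota n_\eta[\pm\theta(\hat G(s)-G(s))-\theta^2G(s)]\big)$$
is a supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta/6$,
$$|\hat G(s)-G(s)|\le\theta G(s)+1/(\theta n_\eta)$$
for all $t$, $h$, anchors, grid points $s$ and $\theta\in\mathcal E$.

The minimum defining $C_\beta(Y)$ is attained on the grid, and both $C_\beta(Y)$ and $\hat C_\beta$ lie in $[0,1]$. With $y_\beta=(\beta n_\eta)^{-1/2}$, we get $|\hat C_\beta-C_\beta(Y)|\le\theta+y_\beta^2/\theta$. If $y_\beta\le1$, take the least $\theta\in\mathcal E$ with $\theta\ge\max\{y_\beta,\eta\}$. In all cases,
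$$|\hat C_\beta-C_\beta(Y)|\le\eta+3\min\{1,y_\beta\}.$$
For $\mu\in\mathcal K$, inequality (3) gives
$$\int\min\{1,y_\beta\}\,d\mu\le\eta+\int_\eta^1\varphi\Big(\frac1{n_\eta u^2}\Big)du\le\eta+\int_\eta^1\frac\eta u\,du\le\eta\iota.$$
So $|\hat\rho_i-\bar{\mathbb D}_hY(z_{(i)})|\le4\eta\iota$. By (5) and (9), throughout the cell,
$$\Big|\sum_ic_i\hat\rho_i-\bar{\mathbb D}_hY\Big|\le\eta/2+2D(\eta/2+4\eta\iota)\le10\Lambda\eta.$$
Combining this with (6) proves the lemma. ∎

### A.4 Proof of Lemma 4

Fix $h,s,\epsilon$, a cell and a level $v$. Condition on the information that determines $Y=Y_{h,\epsilon}^s$, which precedes the transitions of episode $s$. Let $p(z)=\mathbb P_h(Y>v|z)$. Then $\varphi(p(z))=\bar{\mathbb D}_h\mathbf 1\{Y>v\}(z)$. By (9), some $f^\circ\in\mathcal N$ has $p(z)\in I_{f^\circ}(z)$ throughout the cell.

Fix $f\in\mathcal N$. Where $|f(z)-f^\circ(z)|>2\epsilon$, let $a,b$ be the endpoints defining $\ell_{f^\circ,f}$, and put
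$$\chi_f(z)=\frac{(b-a)^2}{a+b},\qquad\lambda=\frac{b-a}{4(a+b)}.$$
Elsewhere put $\chi_f(z)=0$. Since $\lambda(p(z)-a)\le0$, a Bernoulli variable $y$ with mean $p(z)$ satisfies $\mathbb Ee^{\lambda y}\le1+a(e^\lambda-1)\le e^{a\lambda+a\lambda^2}$. Therefore
$$\log\mathbb Ee^{\ell_{f^\circ,f}(z,y)}\le-\lambda(b-a)/2+a\lambda^2\le-\chi_f(z)/16.$$
By Ville's inequality, with probability at least $1-e^{-\Lambda}$,
$$S_v(f^\circ,f)+\tfrac1{16}\sum_\tau\chi_f(z_h^\tau)\le\Lambda\quad\text{for all }t,$$
where the sum is over visits with $s\le\tau<t$. Since $|\mathcal N|\le(17T)^D$, a union bound over $f,h,s,\epsilon,v$ and cells costs at most $\delta/3$.

On this event $f^\circ$ survives. The true law is then feasible in (8), and (6) gives nonnegativity. By antisymmetry, every survivor $f$ has $S_v(f^\circ,f)\ge-\Lambda$, so $\sum_\tau\chi_f(z_h^\tau)\le32\Lambda$.

Let $\theta\in\mathcal E$ with $\theta\ge\epsilon$, and suppose $|f(z)-f^\circ(z)|>3\theta$. Ordering the endpoints as $a<b$, quasi-concavity gives
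$$\theta<\varphi(b)-\varphi(a)\le\varphi(b)(b-a)/b.$$
Thus $\varphi(b)\ge\theta$ and $\chi_f(z)\ge\theta^2b/(2\varphi(b)^2)\ge1/(2n_\theta)$. A survivor consequently has at most $64\Lambda n_\theta$ such past visits.

Let $w_v^t$ be the maximum of $|f-f^\circ|(z_h^t)$ over survivors, and let $u_\theta=3\theta\sqrt\Lambda$. By Lemma 1, $w_v^t>u_\theta$ on at most $65\Lambda^2n_\theta$ visits. Since $w_v^t\le3\le u_1$ and $n_\theta\le(\epsilon/\theta)^2n_\epsilon$,
$$\sum_t(w_v^t-u_\epsilon)_+\le\sum_{\theta\ge\epsilon}65\Lambda^2n_\theta u_\theta\le130\Lambda^2n_\epsilon u_\epsilon.$$
By convexity, the average $\epsilon\sum_vw_v^t$ exceeds $2u_\epsilon$ on at most $130\Lambda^2n_\epsilon$ visits. At every other visit, (4) puts the risk of each feasible law within $L(2u_\epsilon+2\epsilon)$ of $\bar{\mathbb D}_hY(z_h^t)$. By (6), the error is then at most $9HL\sqrt\Lambda\,\epsilon$. ∎

### A.5 Proof of Lemma 5

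Let $J=H\Lambda$, and start a new interval whenever the inequality fails. Suppose this produces starts $s_0<\dots<s_J$. Choose $\tilde f_j\in\mathcal L$ within $\epsilon/2$ of $f_{s_j}$, and set $\psi_j=\tilde f_j+(J-j+1)\epsilon$. Then
$$\psi_j\ge\psi_{j+1}\ge\epsilon/2,\qquad\psi_j\ge f_{s_j},\qquad\psi_{j+1}\le f_{s_{j+1}}+2J\epsilon.$$
The failure at $s_{j+1}$ therefore gives a point $z_j$ with $\psi_j(z_j)>(1+1/H)\psi_{j+1}(z_j)$.

The sets $P_j=\{f\in\mathcal L:0\le f\le\psi_j\}$ are convex bodies of positive volume in $\mathcal L$. With $w=\psi_j-\psi_{j+1}\ge0$, we have $P_j\supseteq P_{j+1}+[0,1]w$. Evaluating at $z_j$ shows that each chord of $P_{j+1}$ parallel to $w$ is at most $H$ times as long as $w$. Adding $[0,1]w$ lengthens each such chord by the length of $w$. By Fubini's theorem,
$$\mathrm{vol}(P_j)\ge(1+1/H)\,\mathrm{vol}(P_{j+1}).$$
On the other hand, $\psi_0\le(4T+2J+3)\psi_J$, so $P_0\subseteq(4T+2J+3)P_J$. Thus
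$$2^{D\iota}\le(1+1/H)^J\le(4T+2HD\iota+3)^D,$$
which is false for large $C_0$. ∎

### A.6 Proof of Theorem 2

**Step 1: Reduction to chains.** Let
$$\Pi_j(p)=\sup\Big\{\prod_{i\le j}\varphi(p_i):p_i\in(0,1],\ \prod_{i\le j}p_i\le p\Big\}.$$
We claim that $\Phi_j(p)\le(3+2\log_2T)^{j-1}\Pi_j(p)$ for $j\ge1$ and $p\ge1/T$. The case $j=1$ is $\Phi_1=\varphi$. For $W$ as in (2),
$$\Phi_j(W)\le\Phi_j(p)+\sum_{i\ge0:\,2^ip<1}2\Phi_j(2^ip)\mathbf 1\{W>2^ip\}.$$
The sum has at most $1+\log_2T$ terms. By Markov's inequality, the $i$-th indicator has risk at most $\varphi(2^{-i})$. Since $\Pi_j(2^ip)\varphi(2^{-i})\le\Pi_{j+1}(p)$, the claim follows by induction.

For CVaR, $\Phi_j(p)=\Pi_j(p)=\min\{1,p/\alpha^j\}$. The upper bounds follow from $\bar\rho(Y)\le\mathbb EY/\alpha$ for $Y\ge0$. For the lower bounds, take $p_1=\dots=p_{j-1}=\alpha$, and note that two-valued $W$ in (2) give $\Phi_j\ge\Pi_j$.

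**Step 2: Two families of MDPs.** Fix $\epsilon\in\mathcal E$. There are states $0$ and $1$, and $A\ge4$ actions, one of which, $a^\star$, is special. Episodes start in state $0$, and state $1$ is absorbing. Rewards vanish before step $H$, and $r_H(1,\cdot)=1$. The transition at step $H$ leads to state $1$.

In each step $h\le j$, state $0$ is retained with probability $p_h$, whatever the action. Put $q=\prod_{h\le j}p_h$ and $\omega=\prod_{h\le j}\varphi(p_h)$.

- **Family I.** Here $j=H-1$ and $r_H(0,a)=\epsilon\mathbf 1\{a=a^\star\}$. The gap is $\gamma=\epsilon$.
- **Family II.** Here $j=H-2$ and $r_H(0,\cdot)=0$. At step $H-1$, state $0$ is retained with probability $p_-$ under $a^\star$ and $p_+$ otherwise. The gap is $\gamma=\varphi(p_+)-\varphi(p_-)=\epsilon/4$.

For $h\le j$ we have $1-V_h^\pi(0)=\varphi(p_h)(1-V_{h+1}^\pi(0))$. A policy therefore loses $\omega\gamma(1-\pi_{j+1}(a^\star|0))$ per episode.

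To choose $p_\pm$, take $p\le1$ with $\varphi(p)\ge\epsilon$ and $\varphi(p)^2/p\ge\epsilon^2n_\epsilon/2$. Let $l=\lceil\varphi(p)/\epsilon\rceil$, and consider the points $(i/l)^2p/2$ for $0\le i\le l$. Between some two consecutive points, $\varphi$ grows by at least $\varphi(p/2)/l\ge\epsilon/4$. Shrink that interval to $[p_-,p_+]$ so that the growth is exactly $\epsilon/4$. Then
$$p_+\le\tfrac12,\qquad p_+-p_-\le p/l\le\epsilon,\qquad(\sqrt{p_+}-\sqrt{p_-})^2\le p/(2l^2)\le1/n_\epsilon.$$
The two Bernoulli laws have Hellinger affinity at least $1-1/n_\epsilon$. For $n_0=\lfloor n_\epsilon/32\rfloor$, their $n_0$-fold products are within total variation $\sqrt{2n_0/n_\epsilon}\le1/4$. In Family I, set $n_0=0$.

**Step 3: The special action is hard to find.** Consider the reference MDP with no special action. Let $X_a$ count observations of $(0,a)$ at step $j+1$. These are real visits in Family I, and real visits or simulator calls in Family II. Then $\sum_a\mathbb EX_a$ is at most $qT$ and $qT+N$, respectively.

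Couple the reference run with the run in which $a^\star=a$. Use an optimal coupling for the first $n_0$ observations of $a$, and share all other randomness. The runs differ with probability at most $1/4+\mathbb EX_a/(n_0+1)$. Averaged over $a^\star$ and episodes, the expected probability assigned to $a^\star$ is thus at most
$$\frac1A+\frac14+\frac{\sum_a\mathbb EX_a}{A(n_0+1)}.$$
When the last term is at most $1/4$, some $a^\star$ gives expected regret at least $T\omega\gamma/4$. That is,
$$\mathbb E\mathfrak R_T\ge T\omega\epsilon/4\quad\text{in Family I, if }qT\le A/4,\tag{11}$$
$$\mathbb E\mathfrak R_T\ge T\omega\epsilon/16\quad\text{in Family II, if }qT+N\le An_\epsilon/128.\tag{12}$$
Inequality (11) needs only $H\ge2$ and does not use regularity.

**Step 4: Embedding.** Let $A=\lceil256\epsilon^{-\sigma}\rceil$. Place the pairs $(0,a)$ on a regular grid in $[0,1/3]^d$, and the pairs $(1,a)$ on its translate in $[2/3,1]^d$.

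The indicators of the two states and the function $\epsilon\mathbf 1_{\{(0,a^\star)\}}$ have RKHS norm at most a constant $R_1$. For SE, this holds because the point set is fixed and the kernel is strictly positive definite. For Matérn, the RKHS is the restriction of the Sobolev space of order $\nu+d/2$, and fixed smooth cutoffs represent the state indicators. The grid accommodates a smooth bump of height $\epsilon$ and radius of order $\epsilon^{1/\nu}$, which has bounded norm by scaling (as in Scarlett et al., 2017).

Each $r_h+\mathbb D_hV$ is a combination of these three functions with coefficients at most $2H$ in absolute value. In Family II, this uses $\varphi(p_+)-\varphi(p_-)=\epsilon/4$ when $V(0)\le V(1)$. Otherwise it uses
$$\varphi(1-p_-)-\varphi(1-p_+)\le\frac{p_+-p_-}{1-p_-}\le2\epsilon.$$
Assumption 1 therefore holds with $R_0=6R_1$.

With $M_\epsilon=\epsilon^{-\sigma}$, inequality (11) gives $\mathfrak R^\star\ge T\epsilon\,\Pi_{H-1}(M_\epsilon/T)/4$. If $M_\epsilon n_\epsilon>N$, inequality (12) gives $\mathfrak R^\star\ge T\epsilon\,\Pi_{H-2}(M_\epsilon n_\epsilon/T)/16$. Average the two, apply Step 1, and maximize over $\epsilon$. ∎

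### A.7 Proof of Corollary 1

We first verify the approximations in Section 3.4. For Matérn, extend $f\in\mathcal B(2R)$ to the Sobolev space on $\mathbb R^d$, and split its Fourier transform at frequency $1/l$, where $l\le1$. By Cauchy–Schwarz, the high-frequency part is uniformly $O(l^\nu)$. The derivatives of order $j=\lfloor\nu\rfloor+1$ of the remaining part are $O(l^{\nu-j})$. Taylor polynomials of degree $\lfloor\nu\rfloor$ thus have error $O(l^\nu)$ on cubes of side $l$. Take $l\asymp\epsilon^{1/\nu}$.

For SE with length scale $l$, truncate the factor $e^{z\cdot z'/l^2}$ of the kernel at degree $j$. The error in $f$ is at most $2R(\sum_{i>j}(d/l^2)^i/i!)^{1/2}$, so $j=O(\log T)$ suffices. Adding the constants gives $D=O(\log^dT)$.

Multiplying every $M_\epsilon$ by a constant $c\ge1$ changes $\mathfrak B$ by at most a constant factor. For the first term, use quasi-concavity. For the second, compare scale $\epsilon$ with $\epsilon/K$, where $K$ is a power of two with $K^2\ge c$. If $\epsilon/K\notin\mathcal E$, then $T\epsilon\le K\le K\mathfrak B$.

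By Theorem 1 with $\delta=1/(TH)$ and Theorem 2, it remains to evaluate $\mathfrak B_\sigma$. For CVaR, $n_\epsilon=1/(\alpha\epsilon^2)$, and the two terms are
$$\epsilon\min\{1,\epsilon^{-\sigma}/T_\alpha\},\qquad\epsilon\min\{1,\epsilon^{-2-\sigma}/T_\alpha\}\,\mathbf 1\{\epsilon^{-2-\sigma}>\alpha N\}.$$
Their maxima have orders $\min\{1,T_\alpha^{-1/\max\{1,\sigma\}}\}$ and $\min\{1,(T_\alpha+\alpha N)^{-1/(2+\sigma)}\}$. If the second maximizer lies below the range of $\mathcal E$, its value is $O(1/T)$ and the first term absorbs it. This proves (a).

In (b), $n_\epsilon\asymp\epsilon^{-\max\{2,q\}}$. Step 1 of Appendix A.6 gives $\Phi_j(p)=\tilde\Theta(\min\{1,p\}^{1/q})$ for $j\ge1$ and $p\ge1/T$. The same maximization gives the stated rate. ∎

### A.8 Proof of Theorem 3

For non-regular $\rho$, apply (11) with $A=4$, $\epsilon=1$, $p_1=1/T$ and all other $p_h=1$.

Now let $\rho$ be regular, and fix an integer $K>7$. We will pool transitions within small cells. Their laws need not be close, so we must show that mixing them nearly preserves the risk. For a *tail vector* $0\le G_1\le\dots\le G_K\le1$ and weights $w\ge0$ with $\sum_iw_i\le1$, put
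$$\Psi(w,G)=\sup_\mu\sum_iw_ig_\mu(G_i).$$
This equals $\bar\rho(\sum_iw_i\mathbf 1_{A_i})$ for nested events $A_i$ of probabilities $G_i$.

**Lemma 6.** *There is $\xi\in(0,1/K]$ with the following property. Let $\mathcal G$ be a set of tail vectors on which every $\Psi(w,\cdot)$ oscillates by at most $\xi$. If a tail vector $\hat G$ is within sup-distance $\xi$ of $\mathrm{conv}\,\mathcal G$, then $|\Psi(w,\hat G)-\Psi(w,G)|\le1/K$ for all $w$ and all $G\in\mathcal G$.*

*Proof.* The function $\Psi$ is continuous because $|g_\mu(p)-g_\mu(p')|\le\varphi(|p-p'|)$. By Carathéodory's theorem, a counterexample needs only $K+2$ members of $\mathcal G$. By compactness, it suffices to show that if every $\Psi(w,\cdot)$ is constant on a finite $\mathcal G$, then it is constant on $\mathrm{conv}\,\mathcal G$.

Assume $\mathcal G$ is not a singleton, and let $j$ be the first coordinate on which its members disagree. Choose $G,G'\in\mathcal G$ with $G_j$ minimal and $G_j'>G_j$. Put $\theta=(1-G_j')/(1-G_j)<1$. Concavity gives $1-g_\mu(G_j')\le\theta(1-g_\mu(G_j))$.

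Fix $w$ and let $c_0=\sum_{i\ge j}w_i$. For $0\le c\le c_0$, define
$$\psi(c)=\sup_\mu\Big[\sum_{i<j}w_ig_\mu(G_i)-c(1-g_\mu(G_j))\Big].$$
Then $\psi(c)+c$ is a value of $\Psi(\cdot,G)$, so it is unchanged when $G'$ replaces $G$. Hence $\psi(c)\ge\psi(\theta c)$. Iterating and using continuity gives $\psi(c_0)\ge\psi(0)$.

Every $\bar G\in\mathrm{conv}\,\mathcal G$ has $\bar G_i=G_i$ for $i<j$ and $\bar G_i\ge G_j$ for $i\ge j$. Thus $\psi(c_0)\le\Psi(w,\bar G)-c_0\le\psi(0)$, which proves constancy. ∎

Partition $\mathcal Z$ into finitely many cells on which every $f\in\mathcal B(2R)$ oscillates by at most $\xi$. This partition does not depend on $T$. Run RA-MVI with $\iota=3\log T$ and the following simpler bounds.

For rewards, use $1$ in an unvisited cell, and otherwise an observed reward plus $H/K$. By (9), this is an upper bound with error at most $2H/K$ after the first visit.

For each $s$, let $A_i=\{1-V_{h+1}^s/H\ge(K+1-i)/K\}$. Once a cell has received $n=\lceil\iota/\xi^2\rceil$ step-$h$ visits from episode $s$ onward, let $\hat G_i$ be the frequency of $A_i$ among those $n$ next states. Use the bound
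$$H\big(1-\Psi(\mathbf 1/K,\hat G)+1/K\big).$$
By Azuma–Hoeffding and a union bound, with probability $1-o(1)$ every such $\hat G$ is within $\xi$ of the average of the true tail vectors. By (9), Lemma 6 applies to the tail vectors of the cell. The bound therefore lies between $\mathbb D_hV_{h+1}^s$ and $\mathbb D_hV_{h+1}^s+3H/K$ throughout the cell, and the run is optimistic.

At a fixed point of a cell, $\mathbb D_hV_{h+1}^t$ is nonincreasing in $t$ and lies in $[0,H]$. Time thus splits into at most $K+1$ intervals on which it falls by at most $H/K$. By (9), it falls by at most $2H/K$ anywhere in the cell on each interval. Hence $e_h^t(z_h^t)\le7H/K$ except on $1+(K+1)n=O(\log T)$ visits per cell. Lemma 2 with thresholds $7H/K$ and $H$ gives, uniformly over MDPs,
$$\mathbb E\mathfrak R_T/T\le21H^2/K+9H^2\,\Phi_{H-1}\big(O(\log T)/T\big)+o(1).$$
Markov's inequality in (2) gives $\Phi_{j+1}(p)\le\Phi_j(\sqrt p)+\varphi(\sqrt p)$, so $\Phi_{H-1}(0+)=0$. The right side therefore tends to $21H^2/K$. Letting $K$ grow sufficiently slowly with $T$ completes the proof. ∎
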